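# Threshold Decision Lists versus Perceptron Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold decision list classifies data by repeatedly using a hyperplane to cut off points of a single class. A perceptron decision tree may also cut off a mixed set and deal with it later. We determine what this extra freedom is worth on $\{0,1\}^n$. Every perceptron decision tree with $k$ leaves is equivalent to a threshold decision list of length $k^{O(\log n)}$, and some trees require length $k^{\Omega(\log n)}$, throughout the range $16\le k\le 2^{n^{1/9}}$. Neither bound restricts the weights. It follows that polynomial-length lists are closed under Boolean operations and can simulate polynomial-size trees of bounded rank, but not those of any unbounded rank. The lower bound needs a new method, since the functions concerned have large monochromatic rectangles and small sign-rank. The method also gives a nearest-neighbour classifier with $2r$ prototypes for which every threshold decision list has length $n^{\Omega(r)}$ and every perceptron decision tree has $2^{\Omega(r)}$ leaves, for $r$ as large as $n^{1/9}$.

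**Keywords:** Threshold decision lists, perceptron decision trees, rank, nearest-neighbour classifiers, lower bounds

## 1. Introduction

This paper compares two ways of classifying data by a sequence of linear tests. Anthony (2004) studied threshold decision lists, which arise when points of one class are repeatedly chopped off a data set. He showed that they obey almost the same generalization error bounds as perceptron decision trees with the same number of tests. A choice between the two models on the strength of those bounds therefore turns on another question. If a tree classifies the data with $k$ tests, how many chops are needed?

On all of $\mathbb R^2$ there is no finite answer. Every half-plane contains both classes of the exclusive-or of the signs of the two coordinates, so chopping cannot begin. On $\{0,1\}^n$, chopping always succeeds, and we show that the answer is $k^{\Theta(\log n)}$.

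### 1.1 Outline of the Paper

There are three main results.

First, in Section 2, we convert trees into lists. A tree of rank $r$, with $k$ leaves and $b$-bit weights, becomes a list with at most $k(nb)^{r-1}$ terms.

Secondly, we show that the exponent cannot be much improved. For each fixed $r\ge4$ we give an exclusive-or of $r$ threshold functions whose shortest list has length between $n^{r-3-o(1)}$ and $n^{r-1+o(1)}$. The length remains $n^{\Theta(r)}$ when $r$ grows as fast as $n^{1/9}$. This lower bound is the principal contribution, and its proof occupies Section 3.

Thirdly, the same proof applies to a nearest-neighbour classifier, and separates that model exponentially from both lists and trees.

Section 4 assembles these conclusions and explains why the usual lower bound methods cannot reach them. Section 5 describes what remains open.

### 1.2 Lists and Trees

All classifiers below have domain $\{0,1\}^n$. Put $\operatorname{sgn}(u)=1$ for $u\ge0$ and $\operatorname{sgn}(u)=0$ for $u<0$. A *threshold function* has the form $\operatorname{sgn}(\langle w,x\rangle-\theta)$. It has *$b$-bit weights*, where $b\ge1$, if the $w_i$ can be taken to be integers with $|w_i|<2^b$. Every threshold function on $\{0,1\}^n$ has $O(n\log n)$-bit weights (Muroga et al., 1961).

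A *threshold decision list* is a sequence of *terms* $(t_1,c_1),\dots,(t_\ell,c_\ell)$, where each *test* $t_j$ is a threshold function and $c_j\in\{0,1\}$. Its value at $x$ is $c_j$ for the least $j$ with $t_j(x)=1$. We write the default value as a final term, so that $t_\ell$ is identically 1. Let $L(f)$ be the least length of a list computing $f$.

A *perceptron decision tree* is a binary decision tree with threshold functions at its internal nodes and labels at its leaves. Let $T(f)$ be the least number of leaves of such a tree computing $f$. Clearly $T(f)\le L(f)$.

The *rank* of a tree (Ehrenfeucht and Haussler, 1989) is defined recursively. A leaf has rank 0. A tree whose two subtrees have ranks $r_0,r_1$ has rank $\max(r_0,r_1)$ if these differ, and $r_0+1$ if they agree. Lists are the trees of rank at most 1, and a tree with $k$ leaves has rank at most $\log_2k$.

### 1.3 Related Work

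In complexity theory the two models are called linear decision lists and linear decision trees. Gröger and Turán (1991) and Turán and Vatan (1997) proved lower bounds in them for the inner product function. Chattopadhyay et al. (2020) extracted a general principle: a function with a short list has a large monochromatic rectangle under every product distribution. Our proof shares with theirs the idea of passing along the list and discarding a few inputs at each term. It differs in what is discarded and in how a contradiction is reached. Uchizawa and Takimoto (2015) obtained lower bounds when the weights are bounded, and Podolskii and Prior (2026) when the labels $c_j$ alternate a limited number of times. We know of no earlier superpolynomial separation of unrestricted lists from trees.

In the other direction, Blum (1992) showed that a tree of rank $r$ is a decision list whose tests are conjunctions of $r$ of the tree's tests or their negations. The closest result to ours is due to Dahiya et al. (2024). They converted polynomial-size perceptron decision trees of constant rank into polynomial-length lists of *exact* threshold tests, that is, linear equations, and hence into depth-two threshold circuits. We show that ordinary threshold tests suffice.

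Our conversion combines two existing ideas. One is to handle the smaller branch of a tree one face at a time. Fleming et al. (2021) did this to turn branching proofs with small coefficients into cutting plane proofs, following Dadush and Tiwari (2020). The other is to reveal a weight vector one bit at a time. This appears in bounds on Chvátal rank (Eisenbrand and Schulz, 2003) and in the decomposition of threshold functions into exact ones (Hansen and Podolskii, 2010).

Nearest-neighbour representations of Boolean functions were studied by Hajnal et al. (2022). DiCicco et al. (2024) related them to threshold decision lists and to the min-plus threshold functions of Hansen and Podolskii (2015). We return to this connection in Section 4.3.

## 2. Converting Trees into Lists

In general, a single test cannot check that a point lies in two half-spaces. It can do so if the first half-space meets the remaining points only in its bounding hyperplane. We therefore remove a half-space in thin slices.

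### 2.1 Slicing a Half-Space

**Lemma 1** *Let $t$ be a threshold function with $b$-bit weights. There are affine functions $g_1,\dots,g_s$ with integer coefficients, where $s\le nb$, such that for every $x\in\{0,1\}^n$:*

1. *$t(x)=1$ if and only if $g_h(x)\ge0$ for some $h$;*
2. *for each $h$, if $g_1(x),\dots,g_{h-1}(x)$ are all negative, then $g_h(x)\le0$.*

**Proof:** After replacing some variables $x_i$ by $1-x_i$ and rounding up the threshold, we may assume that $0\le w_i<2^b$ and that $\theta$ is an integer. If $\theta\le0$, take the single function $g_1=0$. Otherwise, for $0\le j\le b$, let $u_j=\lfloor w/2^j\rfloor$, taken coordinatewise, and let $\theta_j=\lceil\theta/2^j\rceil$. We use the functions
$$\langle u_j,x\rangle-\theta_j-v,$$
in the order $j=b-1,\dots,0$ and, for each $j$, in the order $v=n-1,\dots,0$.

If any of them is nonnegative, then $\langle w,x\rangle\ge2^j\langle u_j,x\rangle\ge2^j\theta_j\ge\theta$. The last of them is $\langle w,x\rangle-\theta$. This proves the first assertion.

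For a fixed $j$, consecutive functions differ by 1, so the second assertion needs checking only when $v=n-1$. In that case $\langle u_{j+1},x\rangle\le\theta_{j+1}-1$. For $j<b-1$ this holds because the preceding function is negative, and for $j=b-1$ it holds because $u_b=0$ and $\theta_b\ge1$. Since $2\theta_{j+1}\le\theta_j+1$, we obtain
$$\langle u_j,x\rangle\le2\langle u_{j+1},x\rangle+n\le\theta_j+n-1,$$
as required. ■

### 2.2 The Conversion

**Theorem 2** *Suppose that $f$ is computed by a perceptron decision tree with $k$ leaves, rank $r\ge1$ and $b$-bit weights. Then*
$$L(f)\le k\,(nb)^{r-1}.$$

**Proof:** We use induction on $k$. Let $t$ be the test at the root. For $c\in\{0,1\}$, let the subtree entered when $t=c$ compute $f_c$ and have $k_c$ leaves and rank $r_c$. Replacing $t$ by $1-t$ if necessary, we may assume that $r_1\le r-1$. We have $L(f_0)\le k_0(nb)^{r-1}$, by induction or because that subtree is a leaf.

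If $r_1=0$, then $f_1$ is a constant $c$, and it is enough to put $(t,c)$ in front of a list for $f_0$.

Otherwise, by induction, $f_1$ has a list of length $\ell\le k_1(nb)^{r-2}$. Write its terms as $(\operatorname{sgn}e_i,c_i)$, with $e_i$ affine. Choose $A$ larger than every $|e_i(x)|$ on the cube, and apply Lemma 1 to $t$. For $h=1,\dots,s$ in turn, write down the group of terms
$$\big(\operatorname{sgn}(Ag_h+e_1),c_1\big),\ \dots,\ \big(\operatorname{sgn}(Ag_h+e_\ell),c_\ell\big).$$
Follow these groups by a list for $f_0$.

If $g_h(x)<0$, then $g_h(x)\le-1$, and $x$ fails every test in group $h$. Thus a point with $t(x)=0$ reaches the list for $f_0$. If $t(x)=1$, let $h$ be least with $g_h(x)\ge0$. Then $x$ reaches group $h$, and $g_h(x)=0$, so that group assigns it the value $f_1(x)$. The total length is at most $nb\,\ell+L(f_0)\le k(nb)^{r-1}$. ■

**Corollary 3** *For all Boolean functions $f,g$ on $\{0,1\}^n$ and every binary Boolean operation $\circ$,*
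$$L(f)\le T(f)^{(2+o(1))\log_2n}\qquad\text{and}\qquad L(f\circ g)=O\big(n^2\log n\cdot L(f)L(g)\big).$$

**Proof:** We may take $b=O(n\log n)$. The first bound follows from $r\le\log_2k$. For the second, replace each leaf of a list for $f$ by a list for the appropriate function of $g$. The resulting tree has rank at most 2 and at most $L(f)L(g)$ leaves. ■

## 3. Lower Bounds for Threshold Decision Lists

We now show that the dependence on rank in Theorem 2 is unavoidable.

### 3.1 Two Functions

Fix integers $K\ge r\ge4$, and put
$$R=K^r,\qquad Y=K^{3r},\qquad b=\lceil4r\log_2K\rceil,\qquad B=2^b,\qquad M=2\lceil500r^3K\ln K\rceil.$$
Let $X=\{0,\dots,B-1\}^{2r}$. An input consists of $M$ *blocks* $x_1,\dots,x_M\in X$, written in binary, so there are $2rbM$ Boolean variables. Its centred sum is
$$z(x)=\sum_{p=1}^Mx_p-\frac{M(B-1)}2\,\mathbf 1\ \in\ \mathbb Z^{2r},$$
where $\mathbf 1$ is the all-1 vector. Each coordinate of $z(x)$ is an affine function of the Boolean variables, with $b$-bit weights. Different coordinates involve disjoint sets of variables. Define
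$$\mathrm{XOR}_r(z)=\operatorname{sgn}(z_1)\oplus\dots\oplus\operatorname{sgn}(z_r),\qquad \mathrm{MAX}_r(z)=\operatorname{sgn}\Big(\max_{i\le r}z_i-\max_{i>r}z_i\Big).$$

**Theorem 4** *Let $F$ be $\mathrm{XOR}_r$ or $\mathrm{MAX}_r$, and let $f(x)=F(z(x))$. Then*
$$L(f)\ge\frac{K^{r-3}}{(10^4r^3\ln K)^r}.$$

The plan is as follows. A test compares a sum of scores, one for each block, with a threshold. For each test we discard the block values that are local maxima of the score, with respect to any of several notions of neighbourhood. These form roughly a $K^{3-r}$ fraction of $X$.

Suppose that an input with no discarded block is classified by this test. Each block can then be moved without lowering its score, although we do not control the direction of the move. We show that, if $z(x)$ lies in a suitable region, some of these moves combine to change the value of $f$ while taking $z(x)$ only slightly outside that region. The new input is classified by the same term, which is a contradiction.

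### 3.2 Move Sets

Let $\varepsilon=1/(150r)$. A *scale* is a vector $a=(a_i)_{i\in I}$, where $I\subset\{1,\dots,r\}$ has $r-1$ elements and each $a_i$ is an integer power of $1+\varepsilon$ in $[K,Y]$. For $d$ supported on $I$, write $\|d\|_a=\max_{i\in I}|d_i|/a_i$. Let $D(a)$ be the set of $d\in\mathbb Z^r$ supported on $I$ such that
$$\sum_id_i=0,\qquad\frac1K<\|d\|_a\le\frac14,\qquad\Big|\sum_{i\in I}\frac{d_i}{a_i}\Big|\le\frac1{300K}.\tag{1}$$
For $1\le i<j\le r$, with $\mathbf e_i$ denoting the $i$th unit vector, let
$$D_{ij}=\{t(\mathbf e_i-\mathbf e_j):t\in\mathbb Z,\ 2K\le|t|\le R\}.$$

Let $\mathcal D$ be the family of all the sets $D(a)$ and $D_{ij}$. Each $D\in\mathcal D$ satisfies $D=-D$ and $0\notin D$. There are at most $\ln Y/\ln(1+\varepsilon)\le453r^2\ln K$ choices for each $a_i$, so
$$|\mathcal D|\le r(453r^2\ln K)^{r-1}+r^2\le(453r^2\ln K)^r.\tag{2}$$

An *embedding* is a linear map $E:\mathbb Z^r\to\mathbb Z^{2r}$ that places the $r$ coordinates in distinct positions, possibly changing their signs, and puts zeros elsewhere. A set is *$D$-free* if no two of its points differ by a member of $D$. Put
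$$\delta=75K(8r/K)^{r-2}.$$

**Lemma 5** *For every $D\in\mathcal D$ and every embedding $E$, each $E(D)$-free subset of $X$ has at most $2\delta|X|$ elements.*

**Proof:** We first find a nonempty set $P\subseteq\mathbb Z^r\cap[-Y,Y]^r$ whose $D$-free subsets have at most $\delta|P|$ elements.

For $D=D_{ij}$, take the points $2Ks(\mathbf e_i-\mathbf e_j)$ with $s$ an integer and $0\le s\le R/(2K)$. A $D$-free subset has at most one element, and $1/|P|\le2K/R\le\delta$.

For $D=D(a)$, choose $h\in I$ with $a_h$ largest, and put $J=I\setminus\{h\}$, so that $|J|=r-2$. Let $P$ consist of the integer vectors $d$ supported on $I$ with $\sum_id_i=0$ and $0\le d_i\le a_i/(4r)$ for $i\in J$. A point of $P$ is determined by its coordinates in $J$, and
$$|P|\ge\prod_{i\in J}\frac{a_i}{4r}.$$
Since $-a_h/4\le d_h\le0$ on $P$, any two points of $P$ satisfy $\|d-d'\|_a\le1/4$. Also, on $P$,
$$\sum_{i\in I}\frac{d_i}{a_i}=\sum_{i\in J}d_i\Big(\frac1{a_i}-\frac1{a_h}\Big)\in[0,1/4].$$
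Divide this range into $75K$ intervals of length $1/(300K)$, and partition $P$ accordingly. By (1), two points of a $D$-free set that lie in the same part satisfy $\|d-d'\|_a\le1/K$. Hence a $D$-free subset of $P$ has at most
$$75K\prod_{i\in J}\Big(\frac{a_i}K+1\Big)\le75K\prod_{i\in J}\frac{2a_i}K\le\delta|P|$$
elements.

Now let $A\subseteq X$ be $E(D)$-free. Consider the translates $v+E(P)$ with $v\in\{-Y,\dots,B-1+Y\}^{2r}$. Each contains at most $\delta|P|$ points of $A$, and each point of $A$ lies in exactly $|P|$ of them. Since $B\ge8rY$,
$$|A|\le\delta(B+2Y)^{2r}\le\delta e^{1/2}B^{2r}\le2\delta|X|.$$
■

### 3.3 Steering the Sum

Call $y\in\mathbb Z^r$ a *slack vector* if every $y_i\ge1$ and $\sum_iy_i\le Y$. An *exit* from $y$ is a vector $d\in\mathbb Z^r$ with $\sum_id_i=0$ such that exactly one coordinate of $y+d$ is nonpositive, and that coordinate is at least $1-R$.

The next lemma says that an exit can be assembled from moves chosen by an adversary. The proof uses a logarithmic potential, in the spirit of Karmarkar (1984). The last condition in (1) makes the first-order change in the potential small, so concavity forces it down whichever way we move.

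**Lemma 6** *Let $y$ be a slack vector. Suppose that a vector $d(p,D)\in D$ is given for every $p\in\{1,\dots,M\}$ and every $D\in\mathcal D$. Then there are a set $A\subseteq\{1,\dots,M\}$ and choices $D_p\in\mathcal D$, for $p\in A$, such that $\sum_{p\in A}d(p,D_p)$ is an exit from $y$.*

**Proof:** We alter $y$ in stages, using fresh indices $p$ at each stage. It will remain a slack vector until the final move.

Suppose that at least $r-1$ coordinates of the current $y$ are at least $2K$. Let $I$ index $r-1$ of them. For $i\in I$, let $a_i$ be the largest power of $1+\varepsilon$ not exceeding $y_i$. Then $a$ is a scale.

Take $2rK$ fresh indices $p$. Each of the vectors $d=d(p,D(a))$ has a coordinate $i$ with $|d_i|>a_i/K$. Some $K$ of them share both this coordinate and its sign. Add these $K$ vectors one at a time, stopping as soon as the partial sum $s$ has $\|s\|_a\ge1/4$. This must happen, since the sum of all $K$ has norm greater than 1. By (1),
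$$\frac14\le\|s\|_a\le\frac12,\qquad\sum_is_i=0,\qquad\Big|\sum_{i\in I}\frac{s_i}{a_i}\Big|\le\frac1{300}.$$

Put $t_i=s_i/y_i$ for $i\in I$. Since $a_i\le y_i<(1+\varepsilon)a_i$, we have $|t_i-s_i/a_i|\le\varepsilon/2$, and therefore
$$\frac15\le\max_i|t_i|\le\frac12,\qquad\sum_it_i\le\frac1{300}+\frac{r\varepsilon}2=\frac1{150}.$$
In particular, $y+s$ is a slack vector. Using $\ln(1+t)\le t-t^2/3$ for $|t|\le1/2$, we find that
$$\sum_i\ln(y_i+s_i)-\sum_i\ln y_i\le\frac1{150}-\frac1{75}=-\frac1{150}.$$
The stage ends by replacing $y$ with $y+s$.

For every slack vector, $0\le\sum_i\ln y_i\le r\ln Y=3r^2\ln K$. So there are at most $450r^2\ln K$ stages, and they use at most $900r^3K\ln K<M$ indices. When they end, two coordinates $y_i,y_j$ are less than $2K$. Take one more fresh index $p$ and add $d(p,D_{ij})$. One of these two coordinates increases, and the other falls into $[1-R,-1]$. The sum of all the vectors added is an exit from the original $y$. ■

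### 3.4 Nested Regions

The following lemma contains all that we need to know about the two functions.

**Lemma 7** *Let $F$ be $\mathrm{XOR}_r$ or $\mathrm{MAX}_r$. There are sets $Z_0\subseteq Z_1\subseteq\dots\subseteq Z_R\subseteq\mathbb Z^{2r}$ with $0\in Z_0$, and a family $\mathcal E$ of at most $2^r$ embeddings, with the following property. For each $j<R$ and $z\in Z_j$, there are $E\in\mathcal E$ and a slack vector $y$ such that every exit $d$ from $y$ satisfies*
$$z+Ed\in Z_{j+1}\qquad\text{and}\qquad F(z+Ed)\ne F(z).$$

**Proof:** For $\mathrm{XOR}_r$, put
$$u(z)=\sum_{i\le r}\Big(\big|z_i+\tfrac12\big|+\tfrac12\Big),\qquad Z_j=\{z:u(z)\le r+2Rj\}.$$
Given $z\in Z_j$, let $y_i=|z_i+\frac12|+\frac12$. This is a slack vector, since $r+2R^2\le Y$. Let $\sigma_i\in\{-1,1\}$ be the sign of $z_i+\frac12$, and let $Ed=(\sigma_1d_1,\dots,\sigma_rd_r,0,\dots,0)$.

For an exit $d$, write $y'=y+d$ and $z'=z+Ed$, and let $y'_h$ be the nonpositive coordinate. We have $\sigma_i(z_i'+\frac12)=y_i'-\frac12$ for $i\le r$. So $\operatorname{sgn}(z'_i)\ne\operatorname{sgn}(z_i)$ precisely when $i=h$, and $F$ changes. Moreover,
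$$u(z')=u(z)+1-2y'_h\le u(z)+2R.$$

For $\mathrm{MAX}_r$, put
$$Z_j=\Big\{z:\ \sum_{i\le r}z_i=\sum_{i>r}z_i=0,\ \ \max_iz_i\le Rj\Big\}.$$
Given $z\in Z_j$, let $\mu=\max_iz_i$. There are two cases.

- If $F(z)=1$, take $y_i=\mu+1-z_{r+i}$ and $Ed=(0,-d)$. An exit leaves the maximum of the first half at $\mu$, and raises that of the second half into $[\mu+1,\mu+R]$.
- If $F(z)=0$, take $y_i=\mu-z_i$ and $Ed=(-d,0)$. An exit leaves the maximum of the second half at $\mu$, and raises that of the first half into $[\mu,\mu+R-1]$.

In both cases $y_i\ge1$ and $\sum_iy_i\le r(\mu+1)\le rR^2\le Y$. The sum over each half is unchanged, so $z+Ed\in Z_{j+1}$, and the value of $F$ changes. ■

### 3.5 Passing Along the List

**Proof of Theorem 4:** Let $\eta=2\delta\cdot2^r|\mathcal D|$. By (2), and since $300\le(8r)^2$,
$$2\eta\le300K\,(8r/K)^{r-2}\,2^r(453r^2\ln K)^r\le K^{3-r}(10^4r^3\ln K)^r.$$
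Suppose that $f$ is computed by a list whose length $\ell$ is below the bound in the theorem. Then $\ell\eta<1/2$ and $\ell\le R$. Grouping the variables by block, write the $j$th test as
$$\sum_{p=1}^M\alpha_{j,p}(x_p)\ge\theta_j,$$
where $\alpha_{j,p}:X\to\mathbb R$. Take $Z_0,\dots,Z_R$ and $\mathcal E$ from Lemma 7.

For each $p$ we define sets $X=S_p^0\supseteq S_p^1\supseteq\dots\supseteq S_p^\ell$. A point $v\in S_p^{j-1}$ is kept in $S_p^j$ if, for every $D\in\mathcal D$ and $E\in\mathcal E$, there is $d\in D$ with
$$v+Ed\in S_p^{j-1}\qquad\text{and}\qquad\alpha_{j,p}(v+Ed)\ge\alpha_{j,p}(v).\tag{3}$$

For fixed $D$ and $E$, the points of $S_p^{j-1}$ with no such $d$ form an $E(D)$-free set. Indeed, if two of them differed by a member of $E(D)$, then, since $D=-D$, whichever has the smaller score (either, in a tie) would satisfy (3). By Lemma 5, each step removes at most $\eta|X|$ points. Hence $|S_p^\ell|>|X|/2$ for all $p$.

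We claim that, for $0\le j\le\ell$,
$$\text{every }x\in S_1^j\times\dots\times S_M^j\text{ with }z(x)\in Z_{\ell-j}\text{ fails the first }j\text{ tests.}\tag{4}$$
This is vacuous for $j=0$. Let $j\ge1$, and let $x$ be as in (4). Since the sets are nested, the claim for $j-1$ shows that $x$ fails the first $j-1$ tests. Suppose that it passes test $j$, so that $f(x)=c_j$.

Apply Lemma 7 to $z(x)\in Z_{\ell-j}$ to obtain $E$ and $y$. For each $p$ and $D$, choose $d(p,D)\in D$ satisfying (3) with $v=x_p$ and this $E$. Take $A$ and $(D_p)$ from Lemma 6, and define
$$x'_p=\begin{cases}x_p+E\,d(p,D_p)&\text{if }p\in A,\\x_p&\text{otherwise.}\end{cases}$$
Then $z(x')=z(x)+Ed$ for an exit $d$ from $y$. So $z(x')\in Z_{\ell-j+1}$ and $f(x')\ne f(x)$.

On the other hand, $x'_p\in S_p^{j-1}$ for every $p$, so the claim for $j-1$ shows that $x'$ fails the first $j-1$ tests. No score $\alpha_{j,p}$ has decreased, so $x'$ passes test $j$. Thus $f(x')=c_j=f(x)$. This contradiction proves (4).

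Finally, split the $M$ blocks into pairs $\{p,p'\}$. The sets $S_p^\ell$ and $(B-1)\mathbf 1-S_{p'}^\ell$ each contain more than half of $X$, so they intersect. We can therefore choose $x\in S_1^\ell\times\dots\times S_M^\ell$ with $x_p+x_{p'}=(B-1)\mathbf 1$ for every pair. Then $z(x)=0\in Z_0$, and by (4) the input $x$ fails all $\ell$ tests. This is impossible, because the last test is identically 1. ■

The proof never uses the linearity of $\alpha_{j,p}$. Theorem 4 therefore remains true if each block is first mapped into an arbitrary feature space, and the tests are linear in the resulting features.

## 4. Separating the Models

We now express the bounds in terms of the number of variables.

### 4.1 Trees and Lists

**Theorem 8** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$ and all $4\le r\le n^{1/9}$. For a suitable $K$, each function $f$ of Theorem 4 can be regarded as a function on $\{0,1\}^n$, and*
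$$\frac{n^{r-3}}{(Cr^8\ln^3n)^r}\ \le\ L(f)\ \le\ n^{r-1}(Cr\ln n)^r.$$
*In particular, $L(f)=n^{\Theta(r)}$ uniformly in this range.*

**Proof:** The number of variables is $2rbM=O(r^5K\ln^2K)$. Take $K=\lfloor cn/(r^5\ln^2n)\rfloor$ for a small absolute constant $c$. For large $n$ we have $K\ge r$ and $2rbM\le n$. Adding irrelevant variables does not change $L(f)$. Theorem 4 gives
$$L(f)\ge n^{-3}\Big(\frac K{10^4r^3\ln n}\Big)^r,$$
which implies the stated lower bound.

For the upper bound, note that $b=O(r\log n)$. The function $\mathrm{XOR}_r$ is computed by the complete tree of depth $r$, which has rank $r$ and $2^r$ leaves.

To compute $\mathrm{MAX}_r$, compare a remaining coordinate $z_i$ of the first half with a remaining coordinate $z_j$ of the second. Discard $z_j$ if $z_i\ge z_j$, and discard $z_i$ otherwise. Stop when one half is exhausted. By induction, the subtree reached with $s$ and $s'$ coordinates remaining has rank $\min(s,s')$. So the tree has rank $r$, and it has at most $4^r$ leaves. Theorem 2 now gives the upper bound for both functions.

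For $r\le54$ the lower bound is $n^{r-3-o(1)}$. For $54<r\le n^{1/9}$ it is at least $n^{(1/18-o(1))r}$. This proves the last assertion. ■

We can now answer the question of the introduction.

**Theorem 9** *Let $\Lambda(n,k)$ be the largest value of $L(f)$ among functions on $\{0,1\}^n$ with $T(f)\le k$.*

1. *For large $n$ and $16\le k\le2^{n^{1/9}}$, we have $\Lambda(n,k)=k^{\Theta(\log n)}$.*
2. *If $k\to\infty$ and $\log k=n^{o(1)}$, then*
$$k^{(1-o(1))\log_2n}\le\Lambda(n,k)\le k^{(2+o(1))\log_2n}.$$
*The lower bound is attained by trees with $n^{o(1)}$-bit weights, and all such trees have lists of length at most $k^{(1+o(1))\log_2n}$.*
3. *Every family of polynomial-size perceptron decision trees of rank at most $r(n)$ has equivalent lists of polynomial length if and only if $r(n)$ is bounded.*

**Proof:** The upper bounds come from Theorem 2 and Corollary 3. For the lower bounds in the first two parts, apply Theorem 8 to $\mathrm{XOR}_r$ with $r=\lfloor\log_2k\rfloor$, noting that $n^{\log_2k}=k^{\log_2n}$. For the third part, apply it with $\min(r(n),\lfloor\log_2n\rfloor)$ in place of $r$, along a sequence on which this tends to infinity. ■

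### 4.2 Nearest-Neighbour Classifiers

A nearest-neighbour classifier is given by labelled prototypes in $\mathbb R^n$. Each input receives the label of its nearest prototypes in Euclidean distance, and these are required to agree.

**Theorem 10** *For large $n$ and $4\le r\le n^{1/9}$, there is a nearest-neighbour classifier $f$ on $\{0,1\}^n$, with $2r$ prototypes, such that*
$$L(f)=n^{\Theta(r)}\qquad\text{and}\qquad T(f)=2^{\Theta(r)}.$$

**Proof:** Take $f(x)=\mathrm{MAX}_r(z(x))$. Theorem 8 gives the estimate of $L(f)$, and its proof gives $T(f)\le4^r$. By Corollary 3, $\log T(f)=\Omega(\log L(f)/\log n)=\Omega(r)$.

It remains to find the prototypes. Let $o$ be the centre of the cube. Then $z_i(x)=\langle v_i,x-o\rangle$ for integer vectors $v_1,\dots,v_{2r}$ with a common squared length $V$, and $|z_i(x)|\le V/2$. We have
$$\|x-o-\lambda v_i\|^2=n/4-2\lambda z_i(x)+\lambda^2V.$$
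With $\lambda=1$, the nearest of the points $o+\lambda v_i$ are those for which $z_i(x)$ is largest. Give label 1 to those with $i\le r$, and label 0 to the rest. The displayed expression has positive derivative at $\lambda=1$. So decreasing $\lambda$ slightly for $i\le r$ breaks ties in favour of label 1, and preserves all strict comparisons. ■

### 4.3 Comparison with Related Results

DiCicco et al. (2024) considered min-plus threshold functions, which compare the minima of two collections of integer affine functions. They showed that one with $m$ terms and weights at most $W$ has a list of length $O(m^2W)$. They also noted, following Hansen and Podolskii (2015), that every polynomial-length list is a min-plus threshold function with polynomially many terms. Our second function has $2r$ terms and $W=n^{O(r)}$. So the latter inclusion is strict, by an exponential margin, and a power of $W$ is necessary in the former bound.

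The rectangle method (Chattopadhyay et al., 2020, Lemma 17) proves $L(f)\ge1/\sqrt\omega$ when, under some product distribution, no monochromatic rectangle has probability greater than $\omega$. The following observation shows that it cannot give our results.

**Proposition 11** *Suppose that $g_1,\dots,g_m$ are labelled affine functions, and that at every $x$ all those of greatest value have label $f(x)$. For any division $x=(x',x'')$ of the variables, and any distribution making $x'$ and $x''$ independent, $f$ has a monochromatic rectangle of probability at least $1/m^2$.*

**Proof:** Write $g_i(x)=\alpha_i(x')+\beta_i(x'')$. Consider the following function of $\lambda\in\mathbb R^m$:
$$\mathbb E\max_i\big(\alpha_i(x')+\lambda_i\big)-\frac1m\sum_i\lambda_i.$$
It is unchanged when a constant is added to all the $\lambda_i$, and it tends to infinity on the hyperplane $\sum_i\lambda_i=0$. So it has a minimizer $\lambda$. The right partial derivatives there are nonnegative, which means that each index $i$ maximizes $\alpha_i(x')+\lambda_i$ with probability at least $1/m$.

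Some index $i$ also maximizes $\beta_i(x'')-\lambda_i$ with probability at least $1/m$. On the product of the two events for this $i$, the function $g_i$ is greatest, so $f$ is constant. ■

For $\mathrm{XOR}_r$, use the $2^r$ functions $\sum_{i\le r}\pm(z_i+\frac12)$. For $\mathrm{MAX}_r$, use $z_i+\frac12$ for $i\le r$ and $z_i$ for $i>r$. The rectangle method thus gives at most $2^r$ and $2r$ respectively, whereas both functions need length $n^{\Theta(r)}$. The same two numbers bound the sign-ranks, because $\sum_i\pm e^{\tau g_i}$, with signs given by the labels, represents $f$ by its sign for large $\tau$.

## 5. Conclusions and Further Work

On Boolean data, requiring every cut to remove points of a single class raises the number of tests from $k$ to $k^{\Theta(\log n)}$ in the worst case. The loss is governed by rank: each additional unit of rank costs a factor polynomial in $n$.

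Two quantitative gaps remain. For fixed $r$, the exponent in Theorem 8 lies between $r-3$ and $r-1$. Our argument gives up one dimension by holding a coordinate fixed at each stage of Lemma 6, and another through the last condition in (1). Also, for unrestricted weights, Theorem 9 places the coefficient of $\log_2n$ only between 1 and 2.

Our lower bounds concern exact representation. For learning, it would be useful to know whether there is a distribution under which a small tree cannot even be approximated to constant error by a list of polynomial length. It would also be of interest to decide whether a superpolynomial separation persists when the tree has polynomially bounded weights. Such trees have inverse-polynomial margins, which is the setting in which the margin-based bounds of Anthony (2004) give polynomial sample sizes.
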